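# On the Consistency of the Plug-in Covariance Estimator for the Angular Power Spectrum: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Zhang *et al.* on the plug-in estimator of the covariance of the angular power spectrum of the stochastic gravitational-wave background (SGWB). The quadratic form of the covariance is written as a squared Euclidean length. This identifies the covariance and shows that it is positive definite, and the triangle inequality then controls the estimator and its inverse at once. The first three statements of the theorem are proved exactly as stated. The fourth, on uniform consistency of the inverse, is shown to be false as printed. It is proved here under a condition weaker than the eigenvalue bound used in the original argument, and the exponent in this condition is shown to be optimal.

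## I. Introduction

Fitting a model to an estimated angular power spectrum by generalized least squares requires the inverse covariance of the estimates. For the SGWB, this covariance depends on the unknown sky map. Zhang *et al.* [1], building on the distribution-free tests of [2], replace the map with its maximum likelihood estimate. The same plug-in formula appears in later work [3].

The substitution is justified by Theorem 3 in Appendix C of [1], and we know of no other proof of that theorem. The argument first obtains the covariance from two lemmas. One differentiates a bivariate moment generating function four times, and the other splits complex Gaussian variables into real and imaginary parts. Positivity, consistency, and uniform consistency of the inverse then receive separate arguments. The last combines entrywise estimates with eigenvalue bounds for both the true and the estimated covariance.

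Here, these steps are replaced by one identity, Eq. (4), and one use of the triangle inequality, Eq. (8). The tools are not new. The variance of a Hermitian form in Gaussian variables, and its calculation by diagonalization, are classical [4, 5]. Diagonalization is also used in Appendix A of [1], and related covariance formulas are derived from the Isserlis–Wick theorem in [6, 7]. The diagonal matrix $D$ below comes from the positivity argument of [1], and the proof of statement 2 is essentially the one given there. The simplification is to read the whole quadratic form as the squared length of a vector that is affine in the sky map.

One correction is unavoidable. The proof of statement 4 in [1] asserts that the eigenvalues of the covariance are bounded away from zero, uniformly over the data segments. This does not follow from the stated hypothesis, and the statement fails under that hypothesis alone. The version proved here covers every case in which the asserted bound holds. It also allows the eigenvalues to tend to zero and supplies a rate.

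Sec. II fixes the model, and Sec. III contains the complete proof. Sec. IV gives the counterexample, and Sec. V summarizes. Appendix A, which the proof does not use, establishes the optimality of the exponent.

## II. Spherical Harmonics Estimators for the SGWB

The model is that of Appendix C of [1]. Fix $\ell_{\max}$ and finitely many frequency bands $f_b$. The band label is suppressed unless a maximum over bands is taken. A sky map is a vector in $\mathbb C^n$ indexed by the pairs $(\ell,m)$ with $1\le\ell\le\ell_{\max}$ and $|m|\le\ell$.

Expectation is denoted by $\langle\cdot\rangle$ and the conjugate transpose by $\dagger$. The Euclidean, operator, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_F$. The distribution $\mathcal{CN}(a,K)$ is that of $a+K^{1/2}g$, where the real and imaginary parts of the components of $g$ are independent $\mathcal N(0,\frac12)$ variables. The law of $g$ is invariant under unitary maps.

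The data segments $s=1,2,\dots$ provide independent estimates $\hat a_s\sim\mathcal{CN}(a,\Gamma_s^{-1})$ of a fixed map $a$. The Fisher matrices $\Gamma_s$ are deterministic, Hermitian, and positive definite. Pooling the first $S$ segments gives

$$
\hat a=\Gamma^{-1}\sum_{s=1}^S\Gamma_s\hat a_s\sim\mathcal{CN}(a,\Gamma^{-1}),\qquad \Gamma=\sum_{s=1}^S\Gamma_s. \tag{1}
$$

The angular power spectrum is estimated in segment $s$ by the vector $\hat A_s$ with components

$$
\hat A_{s,\ell}=\frac1{2\ell+1}\sum_{m=-\ell}^{\ell}\Big[|\hat a_{s,\ell m}|^2-(\Gamma_s^{-1})_{\ell m,\ell m}\Big]. \tag{2}
$$

Let $\Sigma_s$ be the covariance matrix of $\hat A_s$. For $x\in\mathbb C^n$, define the real symmetric matrix $\Sigma_s(x)$ by

$$
\Sigma_s(x)_{\ell\ell'}=\sum_{m,m'}\frac{|(\Gamma_s^{-1})_{\ell m,\ell'm'}|^2+2\operatorname{Re}\big[x_{\ell m}^*(\Gamma_s^{-1})_{\ell m,\ell'm'}\,x_{\ell'm'}\big]}{(2\ell+1)(2\ell'+1)}. \tag{3}
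$$

The *plug-in estimator* of $\Sigma_s$ is $\hat\Sigma_s=\Sigma_s(\hat a)$.

## III. Statistical Properties

### A. The covariance as a squared length

For $d\in\mathbb R^{\ell_{\max}}$, let $D$ be the $n\times n$ diagonal matrix with entry $d_\ell/(2\ell+1)$ at index $(\ell,m)$.

**Proposition 1.** *Put $R=\Gamma_s^{-1/2}$. For all $d$ and $x$,*

$$
d^T\Sigma_s(x)\,d=\|RDR\|_F^2+2\|RDx\|^2. \tag{4}
$$

*Moreover, $\Sigma_s=\Sigma_s(a)$.*

*Proof.* Multiplying Eq. (3) by $d_\ell d_{\ell'}$ and summing gives $\operatorname{tr}(DR^2DR^2)+2x^\dagger DR^2Dx$, which is Eq. (4).

Write $\hat a_s=a+Rg$, $M=RDR$, and $u=RDa$. Up to an additive constant, $d^T\hat A_s$ equals

$$
g^\dagger Mg+2\operatorname{Re}(u^\dagger g)=\sum_j\big[\lambda_j|g_j|^2+2\operatorname{Re}(u_j^*g_j)\big],
$$

where coordinates are taken in an orthonormal eigenbasis of $M$, with eigenvalues $\lambda_j$. The brackets are independent. The two terms in each bracket are uncorrelated, by the symmetry $g_j\mapsto-g_j$. Their variances are $\lambda_j^2$, because $|g_j|^2$ is a unit exponential, and $2|u_j|^2$. Hence

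$$
d^T\Sigma_sd=\|M\|_F^2+2\|u\|^2=d^T\Sigma_s(a)\,d
$$

for every $d$, so the two symmetric matrices coincide. ∎

### B. Consistency of the plug-in estimator

Consider the hypothesis of [1], namely that for some $\zeta>0$,

$$
\|\Gamma_{f_b,s}^{-1}\|_{\rm op}\le\zeta\quad\text{for all }f_b\text{ and }s\ge1. \tag{5}
$$

**Theorem 1.**

1. *The matrices $\Sigma_s$ and $\hat\Sigma_s$ are positive definite.*
2. *Under condition (5), $\hat a\xrightarrow{\mathbb P}a$ as $S\to\infty$.*
3. *Whenever $\hat a\xrightarrow{\mathbb P}a$, one has $\hat\Sigma_s\xrightarrow{\mathbb P}\Sigma_s$ for each $s$.*
4. *Suppose that condition (5) holds and that*

$$
\kappa_S:=\max_{f_b}\max_{1\le s\le S}\|\Sigma_{f_b,s}^{-1}\|_{\rm op}=o(S^{1/3}). \tag{6}
$$

*Then*

$$
\max_{f_b}\max_{1\le s\le S}\big\|\hat\Sigma_{f_b,s}^{-1}-\Sigma_{f_b,s}^{-1}\big\|_{\rm op}=O_p\Big(\sqrt{\kappa_S^3/S}\Big)\xrightarrow{\mathbb P}0. \tag{7}
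$$

*Proof of statement 1:* If $d\ne0$, then $RDR\neq0$, so Eq. (4) is positive for every $x$.

*Proof of statement 2:* Write $\preceq$ for the positive semidefinite order. Condition (5) gives $(S/\zeta)I\preceq\Gamma$, so $\langle\|\hat a-a\|^2\rangle=\operatorname{tr}\Gamma^{-1}\le n\zeta/S$. By Markov's inequality, $\|\hat a-a\|=O_p(S^{-1/2})$.

*Proof of statements 3 and 4:* Put

$$
t_s=\|\Gamma_s^{-1}\|_{\rm op}^{1/2}\,\|\Sigma_s^{-1}\|_{\rm op}^{1/2}\,\|\hat a-a\|.
$$

By Eq. (4), $\sqrt{d^T\Sigma_s(x)d}$ is the Euclidean length of the pair $(RDR,\sqrt2RDx)$. The triangle inequality therefore gives

$$
\Big|\sqrt{d^T\hat\Sigma_sd}-\sqrt{d^T\Sigma_sd}\,\Big|\le\sqrt2\,\|RD(\hat a-a)\|\le t_s\sqrt{d^T\Sigma_sd}. \tag{8}
$$

The last step uses $\sqrt2\|D\|_{\rm op}\le\|d\|\le\|\Sigma_s^{-1}\|_{\rm op}^{1/2}\sqrt{d^T\Sigma_sd}$.

Suppose that $t_s\le\frac12$, and let $c=(1-t_s)^{-2}\ge(1+t_s)^2$. Eq. (8) implies $c^{-1}\Sigma_s\preceq\hat\Sigma_s\preceq c\,\Sigma_s$. Inversion reverses the order, so also $c^{-1}\Sigma_s^{-1}\preceq\hat\Sigma_s^{-1}\preceq c\,\Sigma_s^{-1}$. Since $1-c^{-1}\le c-1\le6t_s$, for either sign,

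$$
\big\|\hat\Sigma_s^{\pm1}-\Sigma_s^{\pm1}\big\|_{\rm op}\le6\,t_s\,\big\|\Sigma_s^{\pm1}\big\|_{\rm op}\quad\text{whenever }t_s\le\tfrac12. \tag{9}
$$

In statement 3, $s$ is fixed and $t_s\xrightarrow{\mathbb P}0$, so the plus sign gives the result. In statement 4, the rate in the proof of statement 2 yields

$$
\max_{f_b}\max_{s\le S}t_{f_b,s}\le\sqrt{\zeta\kappa_S}\,\max_{f_b}\|\hat a_{f_b}-a_{f_b}\|=O_p\big(\sqrt{\kappa_S/S}\big)\xrightarrow{\mathbb P}0,
$$

so the minus sign gives Eq. (7). ∎

## IV. The Hypothesis of Statement 4

In [1], the convergence to zero in Eq. (7) is claimed under condition (5) alone.

**Proposition 2.** *Let $a=0$ and $\Gamma_s=sI$, so that condition (5) holds with $\zeta=1$. Then $\|\hat\Sigma_S^{-1}-\Sigma_S^{-1}\|_{\rm op}\to\infty$ in probability.*

*Proof.* The matrices in Eq. (3) are diagonal, and $\Gamma=\frac12S(S+1)I$. By Eq. (1),

$$
G=\tfrac12S(S+1)\sum_{m=-1}^1|\hat a_{1m}|^2
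$$

is a sum of three independent unit exponentials. Eq. (3) gives

$$
(\Sigma_S)_{11}=\frac1{3S^2},\qquad(\hat\Sigma_S)_{11}=\frac1{3S^2}\Big(1+\frac{4G}{3(S+1)}\Big),
$$

and hence

$$
\big(\Sigma_S^{-1}-\hat\Sigma_S^{-1}\big)_{11}=\frac{12S^2G}{3(S+1)+4G}.
$$

This diverges in probability, because $G>0$ almost surely and its law does not depend on $S$. ∎

The step of [1] that fails in this example is the assertion that $\lambda_{\min}(\Sigma_{f_b,s})\ge\beta>0$ for all $f_b$ and $s$. Whenever that assertion is true, $\kappa_S\le1/\beta$, and Theorem 1 gives the conclusion of [1] with rate $O_p(S^{-1/2})$.

A sufficient condition can be read directly from the Fisher matrices. Suppose that $\|\Gamma_{f_b,s}\|_{\rm op}\le\zeta'$ for all $f_b$ and $s$. Since $D=R^{-1}(RDR)R^{-1}$, Eq. (4) gives

$$
\frac{\|d\|^2}{2\ell_{\max}+1}\le\|D\|_F^2\le\zeta'^2\|RDR\|_F^2\le\zeta'^2\,d^T\Sigma_sd,
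$$

so $\kappa_S\le(2\ell_{\max}+1)\zeta'^2$. Thus condition (6) holds whenever the information in a single segment is bounded.

## V. Summary and Discussion

The covariance formula, its positivity, and the consistency of the plug-in estimator and its inverse all follow from Eq. (4). No joint fourth moments, entrywise estimates, or separate eigenvalue bound for $\hat\Sigma_s$ are needed. The argument also yields the finite-sample bound in Eq. (9), whose constant does not depend on the sky map or on $\ell_{\max}$.

Statements 1–3 of the theorem in [1] hold as printed, while statement 4 requires an additional hypothesis such as condition (6). For segments of equal duration and noise spectra bounded away from zero, the Fisher matrices are bounded and this condition is automatic. The correction therefore leaves uniform consistency intact in the setting for which the estimator was designed.

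## Appendix A: Optimality of the exponent in Eq. (6)

**Proposition 3.** *Statement 4 becomes false if $o(S^{1/3})$ is replaced by $O(S^{1/3})$.*

*Proof.* Take one band and $\ell_{\max}=2$. Let $e_{\ell m}$ be the coordinate vectors, and set $a=e_{11}$. Put $\Gamma_s=I$ unless $s$ is a perfect square, in which case put

$$
\Gamma_s^{-1}=vv^T+h^2I,\qquad h=s^{-1/6},\qquad v=e_{10}+e_{20}+he_{11}.
$$

Condition (5) holds with $\zeta=4$. For square $s$, and vectors $d,d'$ with diagonal matrices $D,D'$, Eq. (3) gives

$$
\begin{aligned}
d'^T\Sigma_s(x)d={}&(v^TD'v)(v^TDv)+2h^2v^TD'Dv+h^4\operatorname{tr}(D'D)\\
&+2\operatorname{Re}\big[(v^TD'x)^*(v^TDx)\big]+2h^2x^\dagger D'Dx.
\end{aligned}\tag{A1}
$$

In particular, $d^T\Sigma_sd\ge2h^2\|Dv\|^2\ge2h^2\|d\|^2/25$. For all other $s$, Eq. (4) gives $d^T\Sigma_sd\ge\|d\|^2/5$. Hence $\kappa_S=O(S^{1/3})$.

Now let $S\to\infty$ through the squares, and take $s=S$. Among the first $S$ Fisher matrices, $S^{1/2}$ differ from $I$, each by at most $S^{1/3}$ in operator norm, so $\Gamma/S\to I$. By Eq. (1), $\hat a=a+h^3z$, where $z$ converges in distribution to $\mathcal{CN}(0,I)$.

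Fix $d=(3,-5)^T$. Then $D^2=I$, $v^TDv=h^2$, and $v^TDa=h$. Eq. (A1) gives

$$
\begin{aligned}
d^T(\hat\Sigma_S-\Sigma_S)d&=2\big(|h+h^3v^TDz|^2-h^2\big)+2h^2\big(\|a+h^3z\|^2-1\big)\\
&=4h^4\operatorname{Re}(z_{10}-z_{20})+O_p(h^5).
\end{aligned}
$$

After division by $h^4$, this converges in distribution to $\mathcal N(0,16)$.

For any fixed $d'$ and for $x\in\{a,\hat a\}$, one has $v^TD'x=O_p(h)$. Every term of Eq. (A1) is therefore $O_p(h^2)$, and so are $\|\Sigma_Sd\|$ and $\|\hat\Sigma_Sd\|$. The identity $\hat\Sigma_S-\Sigma_S=\hat\Sigma_S(\Sigma_S^{-1}-\hat\Sigma_S^{-1})\Sigma_S$ then gives

$$
h^{-4}\big|d^T(\hat\Sigma_S-\Sigma_S)d\big|\le O_p(1)\,\big\|\hat\Sigma_S^{-1}-\Sigma_S^{-1}\big\|_{\rm op}.
$$

The left-hand side does not tend to zero in probability, so neither does $\|\hat\Sigma_S^{-1}-\Sigma_S^{-1}\|_{\rm op}$. ∎
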